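# Looking ahead: Private median trees at the optimal cost per leaf

Claude

*Autonomous unpublished manuscript*

## Abstract

Median splits keep the leaves of a decision tree well populated, which makes them attractive under differential privacy. However, the existing utility guarantee covers a single split, and in a deep tree an error at one node can displace every median below it. We propose a private tree that looks a few levels ahead and corrects such errors before they spread. With $m$ leaves and targets in $[-B,B]$, its sum of squared errors exceeds that of the exact median tree by $O(B^2mw)$, where $w$ is essentially the rank error of one private median. Every leaf is balanced to within $O(w)$ records. The bounds hold at every depth and in every dimension, under pure or approximate privacy, and the algorithm runs in polynomial time. We prove matching lower bounds, and show that taking exponential-mechanism medians level by level loses a factor of the squared depth.

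## 1. Introduction

Decision trees are often trained on records that describe individuals, and both their thresholds and their leaf values can reveal those records. Differential privacy (DP) limits this leakage by randomizing the training procedure. The randomization does most harm in leaves that hold few records.

Consul and Williamson (2020) therefore proposed DiPriMe, which splits each node at a private median. Their main theorem compares one private split of $N$ records with the exact median split. If both sides receive at least $t$ records, the expected sum of squared errors (SSE) grows by at most
$$4B^2N-8B^2t+\frac{16B^2}{\epsilon_\ell^2t},$$
where $\epsilon_\ell$ is the privacy budget for the leaves.

This leaves open the cost of privatizing a whole tree, and two effects make that question harder. The levels must share one privacy budget. Also, a record sent to the wrong child moves the medians of both children, so the number of misplaced records can double at each level. For a tree of depth $h$ with $m=2^h$ leaves, on attributes with $M$ possible values, we show that DiPriMe loses order $B^2mh^2\ln M/\epsilon$ even with the best division of its budget.

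We remove the factor $h^2$. Each node of our tree receives a public target for its loss. It chooses a split from which the target can still be met if the next few levels are allowed to move slightly away from the median. This freedom absorbs the effect of one record on those levels, so the choice can be made accurately with a very small budget.

The resulting algorithm has three advantages. Its excess loss and its leaf imbalance are both optimal up to constants. It uses a one-dimensional private mechanism as a black box, so the factor $\ln M$ falls to nearly $\log^*M$ under approximate privacy. Finally, it covers data-dependent selection among candidate attributes, which the earlier analysis does not.

Sec. 2 collects the privacy tools. Sec. 3 presents the algorithm, states its guarantees and compares them with earlier work. Sec. 4 discusses limitations. The proofs are in the appendix.

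## 2. Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a record. A mechanism $\mathcal F$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal F(D)\in E]\le e^\epsilon\Pr[\mathcal F(D')\in E]+\delta$$
for all neighbors $D,D'$ and all events $E$. The case $\delta=0$ is called pure privacy, or $\epsilon$-DP. We assume $0<\epsilon\le1$. The sensitivity of a function is its largest change between neighbors.

**Laplace mechanism.** Adding noise $\mathrm{Lap}(\Delta/\epsilon)$ to a function of sensitivity $\Delta$ is $\epsilon$-DP.

**Exponential mechanism (EM; McSherry and Talwar, 2007).** Let $\phi$ be a score of sensitivity $\Delta$ on at most $Q$ outcomes. Drawing $\omega$ with probability proportional to $e^{-\eta\phi(\omega)}$ is $2\eta\Delta$-DP. With probability at least $1-\beta$, it gives $\phi(\omega)\le\min\phi+\ln(Q/\beta)/\eta$.

**Interior points (Bun et al., 2015).** An interior-point mechanism takes $n$ values in $[M]=\{1,\dots,M\}$ and, with probability at least $2/3$, returns a point between their minimum and maximum. Let $n_*$ be the least $n$ for which such a mechanism can be $(\epsilon,\delta)$-DP under replacement of one value. EM gives $n_*=O(\ln M/\epsilon)$. For $\delta>0$, Cohen et al. (2023) give
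$$n_*=O\big(\epsilon^{-1}\log^*M\cdot\log^2(\log^*M/\delta)\big).\tag{1}$$

We use four further facts. The first three are standard (Dwork and Roth, 2014).

- **Sequential composition** adds the privacy parameters.
- **Parallel composition**, over disjoint public regions, takes their maximum.
- **Group privacy** gives $\Pr[\mathcal F(D)\in E]\le e^{g\epsilon}(\Pr[\mathcal F(D')\in E]+g\delta)$ when $D$ and $D'$ are $g$ additions or removals apart.
- **Subsampling** (Balle et al., 2018): if a mechanism on $n$ inputs is $(\epsilon',\delta')$-DP under replacement, then running it on a uniform sample of $n$ out of $\lambda n$ inputs, drawn without replacement, is $((e^{\epsilon'}-1)/\lambda,\ \delta'/\lambda)$-DP under replacement.

## 3. Differentially private median trees

A record is a pair $(x,y)$ with $x\in[M]^d$. In regression, $|y|\le B$ and the loss is $\ell(\hat y,y)=(\hat y-y)^2/4B^2$, with $|\hat y|\le B$. In binary classification, $\ell$ is the 0–1 loss. In both cases $0\le\ell\le1$. Let $c(S)$ be the least total loss of a constant prediction on a set $S$ of records.

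The depth $h$ and an integer $N$ are public, with $2\le m=2^h\le N$. Privacy will hold for all datasets. Utility is stated for datasets of $N$ records that are *tie-free*, meaning that no two records share a value of any attribute. This is the discrete counterpart of assuming continuous covariates, and it implies $M\ge N$. Put
$$L=\ln(2N),\qquad w=n_*+\lceil L/\epsilon\rceil .$$
Our upper bounds also hold with any particular interior-point mechanism, if $n_*$ is read as its input size.

Leaves have height $0$ and the root has height $h$. An internal node $v$ has children $v0,v1$ and a public nonempty set $A_v$ of at most $K$ candidate attributes. These sets may be drawn at random in advance. We treat $K$ as fixed, and constants may depend on it. Basic DiPriMe has $K=1$.

Let $\prec_a$ order records by attribute $a$. Ties are broken by a fixed order on records, with identical records numbered consecutively. For an integer *offset* $o$, let $S_0^{a,o}$ be the first $j$ records of $S$ under $\prec_a$, where $j$ is $\lfloor|S|/2\rfloor+o$ clipped to $[0,|S|]$. Let $S_1^{a,o}$ be the rest. The loss of the non-private median tree below $v$ is $V_v(S)=c(S)$ at a leaf, and otherwise
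$$V_v(S)=\min_{a\in A_v}\big[V_{v0}(S_0^{a,0})+V_{v1}(S_1^{a,0})\big].\tag{2}$$
Our benchmarks are $SSE=4B^2V_{\rm root}(D)$ and $Acc=1-V_{\rm root}(D)/N$. For $K>1$ they are at least as good as a median tree that chooses its attributes greedily from the same candidates.

**Estimating leaf values.** In regression we add $\mathrm{Lap}(8/\epsilon)$ to the size of a leaf and $\mathrm{Lap}(8B/\epsilon)$ to its sum of targets, obtaining $\tilde n$ and $\tilde\Sigma$. The leaf predicts a minimizer of $\tilde n\hat y^2-2\tilde\Sigma\hat y$ over $[-B,B]$. In classification we add $\mathrm{Lap}(4/\epsilon)$ to each class count and predict the class with the larger result. Both procedures are $\epsilon/4$-DP.

**Choosing splits.** We would like to score a split by the values $V$ of its children. However, the sensitivity bound for $V$ at height $k$ is $2^k$, because medians move in response to a new record. Suppose instead that the nodes above some height $f$ may deviate from the median. They can then keep their thresholds when a record arrives, at the price of one unit of offset. Only one subtree of height $f$ is disturbed, and the loss changes by at most $2^f$. Taking $k-f$ logarithmic in $k$ gains enough to pay for sharing the budget among all levels.

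### 3.1 Lookahead median trees

If $w>N$, any fixed tree satisfies the upper bounds below, so assume $w\le N$. Let $C_1$ be a sufficiently large integer constant. Set $f_0=0$, and for $1\le i\le k\le h$ set
$$f_k=\max\{0,\lfloor k-5\log_2(2k)\rfloor\},\qquad b_k=k-f_k,\qquad T_k=C_1k^3w,$$
$$p_k=\min\{1,2^{b_k}/w\},\qquad r_{k,i}=\sum_{l:\ k<l\le h,\ f_l<i}2T_l .$$
A node of height $k$ looks ahead $b_k$ levels, down to height $f_k$. The number $r_{k,i}$ is the offset that its ancestors have already allowed at height $i$.

**Plans.** An *$f$-plan* at a node $u$ gives each node $u'$ of height above $f$ in the subtree of $u$ an attribute $a\in A_{u'}$ and a *pivot*, which is a record or $-\infty$. Records at or below the pivot under $\prec_a$ go left. Applied to a set $S$, the plan produces cells $S_{u'}$. Its *offset* at $u'$ is $|S_{u'0}|-\lfloor|S_{u'}|/2\rfloor$. Its *cost* is the sum of $V_{u'}(S_{u'})$ over the nodes $u'$ of height $f$.

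Let $u$ be a child of a node of height $k$. The *deficit* of an $f_k$-plan at $u$, on $S$ with target $\tau$, is the least integer $t\ge0$ such that

- every offset at height $i$ has absolute value at most $r_{k,i}+t$, and
- the cost is at most $\tau+2^{f_k+1}t$.

**Scores.** Searching all plans would be too slow, so we sample the pivots. For $P\subseteq S$, call a plan *$P$-supported* if every pivot is $-\infty$ or is a record of $P$ in the cell of its own node. Let $s_u(S,\tau;P)$ be the least deficit of a $P$-supported plan, capped at $T_k$. Define
$$\bar s_u(S,\tau)=\mathbb E_P\,s_u(S,\tau;P),$$
where $P$ contains each record of $S$ independently with probability $p_k$.

Now let $v$ have height $k$, records $S$ and target $\tau_v$. An *outcome* at $v$ is a triple $\omega=(a,o,\tau_0)$ with $a\in A_v$, $|o|\le\min\{r_{k,k},N\}$ and $\tau_0\in\{0,\dots,N\}$. Write $\tau_1=\tau_v+1-\tau_0$. The score of $\omega$ is
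$$\phi(\omega)=\bar s_{v0}(S_0^{a,o},\tau_0)+\bar s_{v1}(S_1^{a,o},\tau_1).$$
There are at most $Q=K(2N+1)(N+1)$ outcomes. Finally, set
$$\beta=(2N)^{-3},\quad \eta_k=\frac{2\ln(Q/\beta)}{T_k},\quad \gamma_k=\eta_k(\beta/Q)^5,\quad J_k=\lceil2T_k^2\ln(2Q/\gamma_k)\rceil .$$

> **Algorithm 1: Lookahead median tree**
>
> 1. Set $\tau_{\rm root}=\lceil V_{\rm root}(D)+\mathrm{Lap}(4m/\epsilon)+(4m/\epsilon)\ln(1/\beta)\rceil$.
> 2. For $k=h,\dots,1$ and each node $v$ of height $k$, holding records $S_v$:
>    - **Score.** Estimate $\phi$ by its average $\hat\phi$ over $J_k$ independent samples $P\subseteq S_v$.
>    - **Select.** Draw $\omega=(a,o,\tau_0)$ with probability proportional to $e^{-\eta_k\hat\phi(\omega)}$.
>    - **Cut.** Obtain a threshold $\theta$ for $(a,o)$ from Lemma 4. Send the records with $x_a\le\theta$ to $v0$ and the others to $v1$.
>    - **Pass down** the targets $\tau_{vi}=\tau_i+2^{f_k+2}T_k$, for $i=0,1$.
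> 3. Estimate the leaf values.

**Privacy analysis.** By Lemma 1, $V_{\rm root}$ has sensitivity at most $m$, so Step 1 is $\epsilon/4$-DP. At height $k$, Cut is $(\epsilon/8k^2,\delta/8k^2)$-DP by Lemma 4. Score and Select together are $\epsilon/8k^2$-DP by Lemma 5. Given the earlier outputs, the targets are public and the nodes of one height occupy disjoint public regions. Including the leaves, the total budget is at most $\epsilon/2+\sum_k\epsilon/4k^2<\epsilon$, and the second parameters sum to at most $\delta$. Hence Algorithm 1 is $(\epsilon,\delta)$-DP.

**Running time.** The expected number of arithmetic operations is
$$N\,K^h\,w^{O(1)}\,e^{O(\log^2 2h)},\tag{3}$$
together with $O(m)$ expected calls to the interior-point mechanism (Appendix B.3). This is polynomial in $N$, uniformly in the depth and the dimension. It is $N^{1+o(1)}$ when $K=1$ and $w=N^{o(1)}$.

### 3.2 Utility analysis

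Write $\widetilde{SSE}$ and $\widetilde{Acc}$ for the training error and accuracy of a private predictor. Theorems 1–3 concern Algorithm 1 on any tie-free dataset of $N$ records. The constant $C$ depends only on $K$.

**Theorem 1 (Regression).** *With probability at least $1-1/N$, and also in expectation,*
$$\widetilde{SSE}-SSE\le CB^2mw .$$

**Theorem 2 (Classification).** *With probability at least $1-1/N$, and also in expectation, $Acc-\widetilde{Acc}\le Cmw/N$.*

Although the splits may leave the median, the leaves stay balanced.

**Theorem 3 (Occupancy).** *On the same event of probability at least $1-1/N$, every leaf holds between $N/m-Cw$ and $N/m+Cw$ records.*

All three bounds are tight. Below, a *forest* is a predictor whose value is determined by the leaves reached in at most $N$ axis-aligned threshold trees, each with at most $N$ leaves.

**Theorem 4 (Optimality).** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $M\ge N^3$ and $\delta\le N^{-2}$. For any sets $A_v$ and any $(\epsilon,\delta)$-DP algorithm, each statement below holds on some tie-free dataset of $N$ records with $V_{\rm root}=0$.*

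1. *The expected total loss is at least $c_0\min\{N,\ m\ln(\min\{M,1/\delta\})/\epsilon\}$.*
2. *If the algorithm outputs a forest, the expected total loss is at least $c_0\min\{N,mw\}$.*
3. *If it outputs a tree and $N\ge mw$, then with probability at least $1/10$ some leaf size differs from $N/m$ by at least $c_0w$.*

The total loss never exceeds $N$, so Theorems 1 and 4 and the bounds on $n_*$ give the following.

**Corollary 4.1.** *In the range of Theorem 4, the minimax expected excess SSE of private forests is $\Theta(B^2\min\{N,mw\})$. For $\delta=0$ it equals*
$$\Theta\big(B^2\min\{N,\ m\ln M/\epsilon\}\big),$$
*even if arbitrary predictors are allowed. For $\delta>0$ it is $O\big(B^2m\,\epsilon^{-1}\log^*M\cdot\log^2(\log^*M/\delta)\big)$.*

A sharper analysis of DiPriMe could not give Theorem 1. Take $K=1$. On our grid, DiPriMe draws the threshold at height $k$ from the node's range, with weight $e^{-\epsilon_k|n_0-n_1|/2}$, where $n_0,n_1$ are the child sizes. We allow any budgets with $\sum_k\epsilon_k\le\epsilon$. By the Cauchy–Schwarz inequality,
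$$H:=\sum_{k=1}^h\frac{\ln M}{\epsilon_k}\ \ge\ \frac{h^2\ln M}{\epsilon}.$$

**Theorem 5 (Level-by-level medians).** *On tie-free data, the DiPriMe partition with exact leaf means has excess SSE $O(B^2mH)$ with probability at least $1-1/N$. Conversely, let $N\ge\max\{N_0,16mH\}$ and $M\ge N^5$. On some tie-free dataset its excess SSE is at least $B^2mH/8$ with probability at least $1/2$, whatever leaf values are used.*

### 3.3 Related work

The closest work is that of Consul and Williamson (2020), whose regression, classification and occupancy theorems concern one split. Theorems 1–3 are their counterparts for a whole tree, for a different algorithm. Private medians were used earlier in kd-trees by Cormode et al. (2012).

The strongest general comparison is EM over all trees, following Kasiviswanathan et al. (2011). It already attains excess loss $O(m\ln M/\epsilon)$. However, it does not control leaf sizes and gains nothing from $\delta>0$. Its natural sampler, a dynamic program over boxes, takes time $N^{O(\min\{d,h\})}$. Under pure privacy, our contribution is thus to attain that rate in polynomial time with optimal balance, and to prove it optimal. Under approximate privacy the rate itself is, to our knowledge, new.

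In one dimension, building a median tree amounts to releasing many quantiles (Kaplan et al., 2022; Imola et al., 2025). Those works bound rank errors along a single order. Wang et al. (2020) analyze private greedy trees under a weak-learning assumption. Recent work reduces the cost of depth when finding heavy nodes (Lebeda et al., 2026; Bao et al., 2026; Lebeda and Wu, 2027), and Kumar and Kargaran (2026) study private pruning. In those four papers the underlying tree does not depend on the data, so thresholds do not move when a record is added.

Several of our ingredients have precedents. Lookahead followed by a base rule is the rollout method of Bertsekas et al. (1997). The deficit is in the spirit of inverse sensitivity (Asi and Duchi, 2020) and the shifted inverse mechanism (Fang et al., 2022). Cohen et al. (2023) and Imola et al. (2025) stop cascading rank shifts by adding noise to ranks, whereas we optimize over the ranks. Lemma 4 combines the reduction of Bun et al. (2015) with the conditioning idea of Liu and Talwar (2019). Theorem 4 adapts the interior-point and direct-sum arguments of Bun et al. (2015). Its first part is an analogue, for many leaves and training loss, of the threshold lower bound of Feldman and Xiao (2015).

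## 4. Discussion

Privatizing a median tree costs, per leaf, a constant multiple of $w$, and no private forest does better. Since the upper and lower bounds are both expressed through $n_*$, any better estimate of that one-dimensional quantity carries over directly.

Like the theorem they extend, our guarantees concern training loss. They are also asymptotic: the constants are large, and with our parameters the lookahead covers the entire subtree up to height 30. We have not run experiments. Whether one or two levels of lookahead help in practice remains open.

# Appendix

Appendix A bounds the sensitivities, and Appendix B proves the theorems. Until $C_1$ is fixed in Lemma 5, implied constants do not depend on it. The parameters satisfy
$$f_{k-1}\le f_k<k,\qquad b_k\le5\log_2(2k)+1,\qquad 2^{-b_k}\le2^{-k}+(2k)^{-5},\qquad r_{k,i}=O(C_1i^4w).\tag{4}$$
Monotonicity holds because $k-5\log_2(2k)$ is convex and negative at $k=1$. The last bound holds because $f_l<i$ forces $l=O(i)$.

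## A. Sensitivity analysis

### A.1 Loss of the median tree

Two sets are *one edit apart* if they are equal or differ by one addition, removal or replacement.

**Lemma 1.** *If $S$ and $S'$ are one edit apart, so are $S_i^{a,o}$ and $(S')_i^{a,o}$ for $i=0,1$. Moreover $|V_v(S)-V_v(S')|\le2^k$ at height $k$.*

*Proof.* Each child is an end segment of the sorted set. After an addition, its size $j$ either grows by one or stays the same. In the first case the new segment contains the old one. In the second it contains at least $j-1$ of the old records. After a replacement the size is unchanged, and both segments contain the outermost $j-1$ records of $S\cap S'$. This proves the first claim.

Adding a record increases $c$ by an amount in $[0,1]$, so one edit changes $c$ by at most $1$. The second claim follows by induction from (2). ∎

### A.2 Deficit of a plan

**Lemma 2.** *Apply two $f_k$-plans at the same node to $S$ and $S'$ respectively, with the same target. Suppose that all but $e$ records of $S\cup S'$ lie in both sets and follow the same route under both plans. Then the deficits differ by at most $e$.*

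*Proof.* A node with child sizes $n_0,n_1$ has offset $\lceil(n_0-n_1)/2\rceil$. The exceptional records change $n_0-n_1$ by at most $2e$, so they change the offset by at most $e$. Each of them leaves at most one cell of height $f_k$ and enters at most one. By Lemma 1 the cost changes by at most $2^{f_k+1}e$. ∎

To *round* a plan on $S$ to a subset $P$, replace each pivot by the last record of $P$ in that node's original left cell, or by $-\infty$ if there is none. The *run* at the node consists of the records of the original left cell that come after the new pivot.

By induction from the top, the records of $P$ keep their routes, so the rounded plan is $P$-supported. A record whose route changes belongs to the run at the first node where it diverges. By Lemma 2,
$$\text{rounding raises the deficit by at most the total length of the runs.}\tag{5}$$

### A.3 Averaged score

**Lemma 3.** *At a child $u$ of a node of height $k$, and for every $\tau$, the function $\bar s_u(\cdot,\tau)$ has sensitivity at most $\sigma_k$, where $1\le\sigma_k=O(k\ln 2C_1)$.*

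*Proof.* Write $b=b_k$, $p=p_k$ and $R=T_k+\max_ir_{k,i}$, and suppress $u$ and $\tau$. Let $S'=S\cup\{z\}$, and let $P$ be the random subset of $S$. The random subset of $S'$ is $P$ with probability $1-p$, and $P\cup\{z\}$ otherwise.

The same plans are $P$-supported on $S$ and on $S'$. Lemma 2 therefore gives $|s(S';P)-s(S;P)|\le1$, and so
$$|\bar s(S')-\bar s(S)|\le1+p\,\mathbb E\big[s(S';P)-s(S';P\cup\{z\})\big].\tag{6}$$
The bracket is nonnegative, since more pivots allow more plans.

*Counting the relevant cells.* A *trail* is a sequence of triples (attribute, pivot, side) descending from $u$ on the set $S'$. Each pivot must be $-\infty$ or a record of the current cell, and must give an offset in $[-R,R]$. The family of trails does not depend on $P$. Call a trail *active* if all its pivots lie in $P\cup\{z,-\infty\}$.

To extend a trail of length less than $b$, we have at most $2K$ choices of attribute and side, and at most $2R+1$ choices of pivot. At most $b+2$ of these pivots are $z$, $-\infty$ or an earlier pivot of the trail. Each other choice multiplies the probability of being active by $p$. The expected number of active trails of length at most $b$ is therefore at most
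$$\Lambda=\Gamma^{b+1},\qquad\Gamma=2K\big(b+2+(2R+1)p\big)=O(C_1k^9),\tag{7}$$
where the last step uses (4).

*Bounding the runs.* For a trail whose last pivot is $z$, consider the cell that this pivot splits, sorted by the chosen attribute. Count $z$ together with the maximal block of records outside $P$ that immediately precedes it. Let $G$ be the largest such count over active trails of length at most $b$, or $0$ if there is none.

For a fixed trail, being active requires certain specified records to lie in $P$. A count above $g$ requires $g$ specified records to lie outside $P$. These two events are either independent or incompatible. A union bound gives $\Pr[G>g]\le\Lambda e^{-pg}$, and hence $\mathbb EG\le1+(\ln\Lambda+1)/p$.

*Conclusion.* If $s(S';P\cup\{z\})=T_k$, the bracket in (6) vanishes. Otherwise take a plan attaining this value. Its offsets lie in $[-R,R]$, so its paths are active trails. Round it to $P$. The run is empty at every node whose pivot is not $z$. The nodes with pivot $z$ lie on the route of $z$, so there are at most $b$ of them, and each has a run of length at most $G$. By (5) the bracket is at most $bG$. Thus (6) is at most
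$$\sigma_k:=1+b(\ln\Lambda+2)=O\big(\log^3(2k)\ln2C_1\big)=O(k\ln2C_1).\qquad∎$$

## B. Proofs

### B.1 The two private steps at a node

**Lemma 4 (Cut).** *For public $a,o,k$, there is an $(\epsilon/8k^2,\delta/8k^2)$-DP mechanism that returns $\theta\in[M]$ using at most two interior-point calls in expectation. If $S$ is tie-free, then with probability at least $1-\beta$ the records with $x_a\le\theta$ differ from $S_0^{a,o}$ in at most $336k^2w$ records.*

*Proof.* Let $\lambda=48k^2$, $j=|S_0^{a,o}|$ and $\kappa=(\lambda/\epsilon)\ln(1/\beta)$. Define
$$\mathrm{err}(\theta)=\max\big\{0,\ \#\{x_a<\theta\}-j,\ j-\#\{x_a\le\theta\}\big\},$$
with counts taken over $S$. An addition raises $j$ and each count by $0$ or $1$, so err has sensitivity at most $1$.

Sort the values of attribute $a$, pad the list on the right with copies of $M$, and take the window of ranks $j+1,\dots,j+\lambda n_*$. An addition raises $j$ and every old rank by $0$ or $1$, so it changes the window by at most one replacement.

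A *trial* samples $n_*$ entries of the window without replacement, in random order, and applies the interior-point mechanism to obtain $\theta$. It accepts if
$$\mathrm{err}(\theta)+\mathrm{Lap}(\lambda/\epsilon)\le\lambda n_*+\kappa.$$
We repeat independent trials and return the first accepted $\theta$.

Every interior point of the window has err at most $\lambda n_*$. So on every dataset a trial accepts with probability $\alpha\ge\frac23(1-\beta/2)\ge\frac12$. A trial accepts a point with err above $\lambda n_*+2\kappa$ with probability at most $\beta/2$. Such a point is therefore returned with probability at most $\beta$. Otherwise, on tie-free data,
$$|\#\{x_a\le\theta\}-j|\le\lambda n_*+2\kappa+1\le7\lambda w.$$

By subsampling and composition, one trial is $(\epsilon',\delta')$-DP with $\epsilon'=3\epsilon/\lambda$ and $\delta'=\delta/\lambda$. Let $\mu(E)$ be the probability that it accepts a point of $E$, and let $\mu',\alpha'$ refer to a neighbor. Since $\alpha'/\alpha\le e^{\epsilon'}+2\delta'$,
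$$\frac{\mu(E)}{\alpha}\le e^{\epsilon'}\frac{\mu'(E)}{\alpha'}\cdot\frac{\alpha'}{\alpha}+2\delta'\le e^{2\epsilon'}\frac{\mu'(E)}{\alpha'}+6\delta'.$$
This is the stated privacy guarantee. ∎

**Lemma 5 (Score and Select).** *For a sufficiently large $C_1\ge336$, the selection of $\omega$ is $\epsilon/8k^2$-DP. With probability at least $1-2\beta$, it satisfies $\phi(\omega)\le\min\phi+2+T_k/2$.*

*Proof.* Since $w\ge L/\epsilon$, we have $\eta_k=O(\epsilon/(C_1k^3))$. By Lemma 3 we can fix $C_1$ so that $16\eta_k\sigma_k\le\epsilon/8k^2$ for all $k$. Now drop the subscript $k$.

The sampled scores lie in $[0,2T]$. By Hoeffding's inequality and a union bound, $\max_\omega|\hat\phi-\phi|\le1$ except with probability $2Qe^{-J/2T^2}\le\gamma\le\beta$. The accuracy claim follows from the guarantee for EM.

Let $\mu$ be the distribution proportional to $e^{-\eta\phi}$. The algorithm selects $\omega$ with a probability between
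$$(1-\gamma)e^{-2\eta}\mu(\omega)\quad\text{and}\quad e^{2\eta}\mu(\omega)+\gamma.$$
We have $\mu(\omega)\ge e^{-2\eta T}/Q\ge\gamma/\eta$ and $\gamma\le\eta\le1/2$. The selection probability is thus within a factor $e^{4\eta}$ of $\mu(\omega)$.

By Lemma 1, passing to a neighbor changes each child by at most two additions or removals. So $\phi$ has sensitivity at most $4\sigma$, and sampling from $\mu$ is $8\eta\sigma$-DP. The actual selection has privacy parameter at most $8\eta\sigma+8\eta\le\epsilon/8k^2$. ∎

### B.2 Theorems 1–3: Loss and balance of the lookahead tree

With probability at least $1-4m\beta\ge1-1/N$, all of the following hold:

- the noise in Step 1 has absolute value at most $(4m/\epsilon)\ln(1/\beta)$;
- the conclusions of Lemmas 4 and 5 hold at every internal node;
- each leaf noise has absolute value at most $\ln(2/\beta)$ times its scale.

Work on this event. In particular,
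$$V_{\rm root}(D)\le\tau_{\rm root}\le V_{\rm root}(D)+O(mw).$$

**Invariant.** *At each node $v$ of height $k$, some $f_k$-plan on $S_v$ has cost at most $\tau_v$, and has offsets of absolute value at most $r_{k,i}$ at each height $i$.*

At the root, use the median splits that attain (2). Now assume the invariant at a node $v$ of height $k\ge1$. We prove it at the children in three steps.

*Some outcome has a small score.* Since $f_k<k$, the plan splits $v$, say with attribute $a$ and offset $o$. Let $\tau_0$ be the cost of its left subplan, rounded up. Then $(a,o,\tau_0)$ is an outcome. The right subplan has cost at most $\tau_v+1-\tau_0$, so both subplans have deficit zero.

Round these two fixed subplans to the random set $P$. Together they have fewer than $2^{b_k}$ splitting nodes. Each run has expected length at most $(1-p_k)/p_k\le w/2^{b_k}$. By (5), $\min\phi\le w$.

*The selected outcome has good plans.* By Lemma 5, its score is at most $w+2+T_k/2<T_k$. Both terms of the score are nonnegative, so each lies below the cap $T_k$. For the selected outcome, each side $S_i^{a,o}$ therefore admits a plan of deficit less than $T_k$ with target $\tau_i$.

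*The plans survive the cut.* By Lemma 4, the actual child $S_{vi}$ differs from $S_i^{a,o}$ in at most $T_k$ records. By Lemma 2, the same plan has deficit at most $2T_k$ on $S_{vi}$. Its cost is thus at most $\tau_i+2^{f_k+2}T_k=\tau_{vi}$. Its offsets at a height $j>f_k$ are at most $r_{k,j}+2T_k=r_{k-1,j}$ in absolute value.

Extend the plan from height $f_k$ down to $f_{k-1}$ with the median splits that attain (2). The new offsets are zero and the cost is unchanged. This proves the invariant.

**Loss.** At a leaf the invariant says $c(S_v)\le\tau_v$. At height $k$ the targets satisfy $\tau_{v0}+\tau_{v1}=\tau_v+1+2^{f_k+3}T_k$, and there are $m2^{-k}$ such nodes. Hence
$$\sum_{\text{leaves }v}c(S_v)\le\tau_{\rm root}+m+8m\sum_{k=1}^h2^{-b_k}T_k .$$
By (4), the last sum is at most $C_1w\sum_{k\ge1}k^3(2^{-k}+(2k)^{-5})=O(w)$. The right side is therefore at most $V_{\rm root}(D)+O(mw)$.

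Up to scaling and a term that does not depend on the prediction, each leaf minimizes a function that is uniformly within $O(L/\epsilon)$ of its true loss. So its prediction has loss at most $c(S_v)+O(w)$, and the total excess loss is $O(mw)$. The failure event adds at most $1$ to the expectation. Multiplying by $4B^2$ gives Theorem 1, and dividing by $N$ gives Theorem 2.

**Balance.** At height $k$, each child's size is within $r_{k,k}+T_k+\frac12=O(k^4w)$ of half its parent's size. This discrepancy is halved at each of the $k-1$ later splits. Every leaf size is therefore within $\sum_k2^{1-k}O(k^4w)=O(w)$ of $N/m$. This proves Theorem 3. ∎

### B.3 Running time

Consider a node of height $k$ with $n$ records. Fix $(a,o)$, a side, a sample $P$ and an integer $0\le t<T_k$. Let $W_t$ be the least cost of a $P$-supported plan whose offsets are bounded by $r_{k,i}+t$, or $\infty$ if there is none.

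We compute $W_t$ recursively, trying each admissible attribute and pivot and optimizing the two subtrees separately. The recursion visits only active trails, so by (7) it makes $e^{O(\log^22k)}$ calls in expectation. Each call either sorts at most $n$ records on at most $K$ attributes, or evaluates (2). With linear-time selection, the latter takes $O((n+2^k)kK^k)$ operations.

The value $s_u(S,\tau;P)$ is the least $t<T_k$ with $W_t\le\tau+2^{f_k+1}t$, or $T_k$ if there is none. As a function of $\tau$, it has at most $T_k$ jumps. So $\hat\phi(a,o,\cdot)$ is constant on each of at most $2J_kT_k+1$ intervals. Select can draw an interval and then a uniform point in it.

The number of pairs $(a,o)$ and the numbers $J_k$, $T_k$ and $\log N$ are all polynomial in $h$ and $w$. So is the expected work of Cut after sorting, apart from its interior-point calls. Finally, $n+2^k$ sums to at most $2hN$ over the internal nodes. This proves (3). ∎

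### B.4 Theorem 4: Lower bounds

We use records on the diagonal, $x=(t,\dots,t)$, and call $t$ the *position*. All attributes then give the same order. The median tree cuts the data into consecutive blocks of fixed sizes $n_1,\dots,n_m\in\{\lfloor N/m\rfloor,\lceil N/m\rceil\}$.

Labels are *negative* or *positive*, meaning $-B$ and $B$, or the two classes. We may clip regression predictions to $[-B,B]$. Every prediction satisfies
$$\ell(\hat y,-)+\ell(\hat y,+)\ge\tfrac12.\tag{8}$$

Let $M'=\lfloor M/N^2\rfloor$, so that $M'\ge N$ and $\ln M'=\Omega(\ln M)$. Lay out $m/2$ consecutive *zones*. Each has *slots* numbered $0,\dots,M'+1$, and each slot has $N$ positions. These fit in $[M]$.

Fix an integer $1\le q\le\lfloor N/m\rfloor$. A *core* consists of at most $q$ negative records followed by at most $q$ positive records, at distinct positions in slots $1,\dots,M'$ of a zone. Given a core in zone $i$, fill the first positions of slot $0$ until the zone has $n_{2i-1}$ negative records. Likewise fill slot $M'+1$ until it has $n_{2i}$ positive records. Any choice of cores gives a tie-free dataset with $V_{\rm root}=0$.

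**Part 1.** Put
$$\nu=\lfloor\log_2\min\{M',1/\delta\}\rfloor,\qquad q=\min\{\lfloor N/m\rfloor,\lfloor\nu/32\epsilon\rfloor\}.$$
For large $N$ we have $q\ge1$.

Independently in each zone, walk down a complete binary search tree on slots $1,\dots,2^\nu-1$. At the $j$th slot $u_j$, draw a fair label $y_j$, and move right if it is negative and left if it is positive. All negative slots then precede all positive slots. Draw $j_1,\dots,j_q$ independently and uniformly from $[\nu]$. The $i$th core record occupies the $i$th position of slot $u_{j_i}$ and has label $y_{j_i}$.

Fix a zone. For a predictor $F$, let $a_j(F)$ be its mean loss against $y_j$ on the first $q$ positions of slot $u_j$. Let $a(F)$ be the mean of $a_1(F),\dots,a_\nu(F)$.

Suppose first that $F$ is independent of this zone's walk. Given $F$ and the earlier labels, (8) shows that $a_j(F)\ge1/4$ with probability at least $1/2$. Comparison with a binomial variable and Hoeffding's inequality give $\Pr[a(F)<1/16]\le e^{-\nu/8}$.

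This applies to the algorithm's output when the zone's core is replaced by the empty core. That replacement takes at most $2q\le N$ additions or removals. For the actual output, group privacy gives
$$\Pr[a(F)<1/16]\le e^{\nu/16}\big(e^{-\nu/8}+N\delta\big)\le e^{-\nu/16}+N\delta^{0.9}\le\tfrac12$$
for large $N$. Hence $\mathbb E\,a(F)\ge1/32$.

Redrawing $j_i$ changes the dataset by at most four additions or removals. Consider the expected loss on the original $i$th record of the predictor trained after this redraw. By symmetry, its average over $i$ is $\mathbb E\,a(F)$. Group privacy now shows that the expected mean training loss on the core is at least $e^{-4}/32-4\delta\ge e^{-4}/64$. Summing over the zones gives expected loss $\Omega(mq)$, which proves Part 1.

**A reduction from interior points.** Consider two possible guarantees for the algorithm, each required on all the datasets constructed above.

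(a) It outputs a forest with expected loss at most $mq/40$.

(b) With probability at least $0.9$, it outputs a tree whose leaf sizes are all within $q-2$ of $N/m$.

*Claim. There is an absolute constant $C_2$ such that, if $q\ge C_2L/\epsilon$, either guarantee implies $n_*\le880q$.*

Given $4q$ values in $[M]$, take the middle $2q$. Divide $[M]$ into $O(N^2)$ consecutive intervals of length $M'$, the last possibly shorter. Send each middle value to the slot given by its index within its interval, using the first free positions of that slot. Label the lowest $q$ occupied positions negative and the others positive. This is a core.

Replacing one input replaces at most one middle value, and hence at most one occupied position. As in Lemma 1, it then replaces at most one record of each label. The dataset thus changes by at most four additions or removals.

Under (a), fix any distribution on inputs. Put the core in a uniformly random zone, and fill the other zones with cores made from independent draws. Run the algorithm, and call $t$ a *breakpoint* if its predictions at positions $t$ and $t+1$ differ. Each leaf meets the diagonal in an interval, so there are at most $N^2$ breakpoints. The dataset is independent of which zone was chosen, so the expected loss on our core is at most $q/20$. By (8), a constant prediction on the core has loss at least $q/2$. Hence the span of the core contains a breakpoint with probability at least $0.9$.

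Under (b), put the core in the first zone and leave the other cores empty. Let the only breakpoint be the last position in the leaf that contains position $1$. The core has ranks $n_1-q+1,\dots,n_1+q$, so again its span contains the breakpoint with probability at least $0.9$.

In either case, form a list of $O(N^4)$ points of $[M]$. Include the first point of every interval, and every point whose index within its interval is the slot number of a breakpoint. If the middle values meet two intervals, a point of the first kind lies within their range. If they lie in one interval and the span of the core contains a breakpoint, a point of the second kind does.

Such a point has depth greater than $q$, where the *depth* of $\theta$ is the smaller of the numbers of inputs at most $\theta$ and at least $\theta$. Run EM on the list with budget $\epsilon$, using minus the depth as the score. For large $C_2$, it then returns a point of positive depth with probability at least $0.9$.

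The whole mechanism is $(5\epsilon,219\delta)$-DP under replacement and finds an interior point with probability at least $0.8$. Under (a), this probability is averaged over the chosen input distribution. However, the mechanisms from $[M]^{4q}$ to $[M]$ with these privacy parameters form a polytope. The minimax theorem therefore supplies one that succeeds with probability at least $0.8$ on every input. Subsampling with $\lambda=220$ makes it $(\epsilon,\delta)$-DP, which proves the claim.

**Parts 2 and 3.** Let $q_0=\min\{w,\lfloor N/m\rfloor\}$, and let $C_3$ be a large constant.

Suppose $q_0>C_3L/\epsilon$. Then $n_*\ge w/2$, and $q=\lfloor q_0/2000\rfloor$ satisfies $q\ge C_2L/\epsilon$ and $880q<n_*$. By the claim, both (a) and (b) fail. This gives Parts 2 and 3.

Suppose instead that $q_0\le C_3L/\epsilon$. Part 2 follows from Part 1, because $\min\{M,1/\delta\}\ge N$. For Part 3, where $q_0=w$, take
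$$q=\min\{\lfloor N/m\rfloor,\lfloor\ln N/16\epsilon\rfloor\},$$
so that $q-2=\Omega(w)$ for large $N$.

For $u\in[N]$, let $D_u$ have a core of $q$ negative and $q$ positive records in slot $u$ of the first zone, with all other cores empty. Under (b), the breakpoint on $D_u$ lies in that slot with probability at least $0.9$. These $N$ events are disjoint, so one of them has probability at most $1/N$ when all cores are empty. That dataset is $4q$ changes from each $D_u$. Group privacy gives
$$0.9\le N^{1/4}(1/N+2N\delta)\le3N^{-3/4},$$
which is false for large $N$. So (b) fails, and Part 3 follows. ∎

### B.5 Theorem 5: Level-by-level medians lose the squared depth

**Upper bound.** On tie-free data some threshold has imbalance at most $1$. By the guarantee for EM and a union bound, with probability at least $1-1/N$ every split at height $k$ has offset $O(\ln M/\epsilon_k)$. By Lemma 1, a split with offset $o$ satisfies
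$$V_{v0}(S_{v0})+V_{v1}(S_{v1})\le V_v(S_v)+2^k|o|.$$
Summing over the $m2^{-k}$ nodes of each height gives excess loss $O(mH)$.

**Lower bound.** Let $e_k=\lfloor\ln M/4\epsilon_k\rfloor\ge1$. On $N$ sorted records, define the *shifted tree*, which uses offset $e_k$ at every node of height $k$. Let $\Delta_i$ be the rank of its $i$th leaf boundary minus the corresponding rank in the median tree, with $\Delta_0=\Delta_m=0$.

A boundary created at height $k$ has displacement equal to $e_k$ plus the mean displacement of its two enclosing boundaries, up to a rounding error of $1/2$. Hence $0\le\Delta_i\le\sum_k(e_k+\frac12)\le H/2$. Every shifted leaf therefore has at least $N/2m$ records.

Let $\Sigma_j$ be the total displacement after $j$ levels. The same relation gives $\Sigma_{j+1}\ge2\Sigma_j+2^j(e_{h-j}-\frac12)$. For large $N$ it follows that
$$\sum_i\Delta_i\ge\frac m2\sum_k\Big(e_k-\frac12\Big)\ge\frac{mH}{16}.$$

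Give the leaves of the median tree the labels $-B$ and $B$ alternately, so that $SSE=0$. The $i$th shifted leaf contains at least $\Delta_i$ records of each label. Any prediction there has squared error at least $2B^2\Delta_i$. The shifted tree thus has SSE at least $B^2mH/8$.

It remains to make DiPriMe choose this tree. Place each shifted leaf on consecutive positions of the diagonal, with a gap of $\lfloor M/2m\rfloor$ unused positions between successive leaves. Suppose the ancestors of a node of height $k$ have cut in their intended gaps. The thresholds at this node fall into three groups.

- Those in the intended gap have imbalance at most $2e_k$, so their total weight is at least $M^{3/4}/4m$.
- Those at occupied positions have total weight at most $N$.
- Every other threshold moves at least one whole shifted leaf across the split. Its imbalance is at least $N/m-2e_k\ge8H$, so these thresholds have total weight at most $Me^{-4\epsilon_kH}\le1$.

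The probability that any node misses its gap is at most $4m^2(N+1)M^{-3/4}\le8N^{-3/4}$. This is at most $1/2$ for large $N$. ∎
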